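# Stability of the Augmented Lagrangian (1+1)-ES with Default Parameters on High-Dimensional Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Atamna, Auger and Hansen analyzed a (1+1)-ES with an adaptive augmented Lagrangian under the hypothesis that a normalized Markov chain is stable. We prove this hypothesis for their unmodified algorithm with its default parameters $k_1=3$, $k_2=5$, $\chi=2^{1/n}$, in every sufficiently large dimension $n$. The result covers all quadratic problems with one active linear constraint whose Hessian is positive definite along the constraint boundary. The dimension threshold is not explicit, but it does not depend on the problem or its condition number. From any initial state where the gradient of the augmented Lagrangian is nonzero, the chain is geometrically ergodic. Consequently the distance to the optimum, the multiplier error and the step-size converge or diverge linearly, almost surely, at one deterministic rate. The sign of this rate is not determined here.

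**Keywords:** augmented Lagrangian, evolution strategies, penalty adaptation, geometric ergodicity

## 1. INTRODUCTION

The Markov chain approach to evolution strategies (ESs) has two parts [7]. One first normalizes the state of the algorithm to obtain a homogeneous chain. One then proves that this chain is stable, that is, positive Harris recurrent. Without constraints, the second part has been carried out for the (1+1)-ES [6] and for ESs with recombination [15]. Stability shows that a linear rate exists. The sign of the rate is a separate question: it is left open in [15], and obtained in [12] for small learning rates. Drift analysis provides rate bounds for the unconstrained (1+1)-ES [1].

With constraints, stability has been studied for a linear objective and a linear constraint handled by resampling [9]. For problems that have an optimum, Arnold and Porter [2] introduced an augmented Lagrangian (1+1)-ES with an adaptive penalty factor. Atamna, Auger and Hansen [3] constructed a Markov chain for a variant of it, and later treated populations and several constraints [4, 5]. These analyses assume stability and support it by simulation. The assumption is sensitive to the parameters: instability is reported in [3] for $\chi=2$, and further failure cases appear in [10]. A proof for specially chosen parameters would therefore not settle the question for the algorithm that is actually run.

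This paper proves the hypothesis of [3] for the parameter values used there, on quadratic problems with one linear constraint in all sufficiently large dimensions (Theorem 3). The penalty factor is not clipped and the multiplier step is not damped. To our knowledge, no earlier stability result covers these values.

The proof has two components. In every dimension $n\ge2$, stability on all these problems follows from one inequality for a three-dimensional chain that does not depend on the problem (Theorem 2). This chain describes the algorithm at infinite penalty, where the constraint value and the multiplier form a randomly forced oscillator. We then prove the inequality for large $n$, using a quartic energy function. Selection dissipates this energy because $8/\pi>5/2$.

Sections 2 and 3 define the problem and the algorithm. Section 4 treats the chain at infinite penalty, Section 5 proves stability, and Section 6 discusses what remains open.

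### 1.1 Notations

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $t_\pm=\max(\pm t,0)$, and $\mathbf e_i$ for the coordinate vectors. We set $\operatorname{sign}(0)=1$ and

$$\gamma=2^{1/n},\qquad c=\sqrt{2/\pi},\qquad d=c^2-\tfrac12\approx0.1366,\qquad \eta=4c^2-\tfrac52\approx0.04648 .$$

The letters $C$ and $c'$ denote positive constants that may change from line to line. Decimal bounds are rounded in the safe direction.

We use two elementary facts about a kernel $P$ with invariant probability $\nu$.

**(S)** If $F\ge0$ is finite $\nu$-a.e. and $(PF-F)_+$ is $\nu$-integrable, then $\nu(PF-F)\ge0$. To see this, integrate $P(F\wedge M)-F\wedge M\le(PF-F)\mathbf 1_{\{F\le M\}}$ and let $M\to\infty$.

**(W)** Suppose that, from every state of a set $B$, the expected number of visits to $B$ at times $0,\dots,m-1$ is at most $a$. Then $\nu(B)\le a/m$. This follows by conditioning on the first visit.

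## 2. OPTIMIZATION PROBLEM

Let $n\ge2$. We minimize $f$ subject to $g\le0$, where

$$f(\mathbf x)=\tfrac12\mathbf x^T\mathbf H\mathbf x+\mathbf v^T\mathbf x,\qquad g(\mathbf x)=\mathbf b^T\mathbf x+c_0,\qquad \mathbf b\ne\mathbf 0 .$$

We assume that $\mathbf H$ is symmetric and positive definite on $\mathbf b^\perp$. Then exactly one pair $(\mathbf x_{\rm opt},\lambda_{\rm opt})$ satisfies $g(\mathbf x_{\rm opt})=0$ and $\nabla f(\mathbf x_{\rm opt})+\lambda_{\rm opt}\mathbf b=\mathbf 0$. If $\mathbf H$ is positive definite and the constraint is active, as in [3, Corollary 1], this pair is the global minimum and its Lagrange multiplier. The augmented Lagrangian is

$$h(\mathbf x,\lambda,\mu)=f(\mathbf x)+\lambda g(\mathbf x)+\tfrac\mu2g(\mathbf x)^2 .$$

## 3. ALGORITHM

The following is Algorithm 1 of [3] with $\chi=2^{1/n}$ and parameters $k_1,k_2>0$. Given $(\mathbf X,\sigma,\lambda,\mu)$ with $\sigma,\mu>0$, one iteration proceeds as follows.

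1. Sample $\mathbf X'=\mathbf X+\sigma\mathbf Z$ with $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I)$. Let $\Delta h=h(\mathbf X',\lambda,\mu)-h(\mathbf X,\lambda,\mu)$.
2. If $\Delta h>0$ (a *failure*), multiply $\sigma$ by $\gamma^{-1/4}$.
3. Otherwise (a *success*), move to $(\mathbf X',\gamma\sigma,\lambda+\mu g(\mathbf X'),\beta\mu)$. Here $\beta=\gamma^{1/4}$ (an *increase*) if
$$\text{(i)}\ \ \mu g(\mathbf X')^2<k_1|\Delta h|/n\qquad\text{or}\qquad\text{(ii)}\ \ k_2|g(\mathbf X')-g(\mathbf X)|<|g(\mathbf X)|,$$
and $\beta=\gamma^{-1}$ (a *decrease*) if neither test holds.

Replacing $(g,\lambda,\mu)$ by $(g/\|\mathbf b\|,\lambda\|\mathbf b\|,\mu\|\mathbf b\|^2)$ does not change the run. After a rotation we may therefore assume $\mathbf b=\mathbf e_1$.

### 3.1 Homogeneous Markov Chain

The chain of [3] is $(\mathbf Y,\Lambda,\mu)$, with $\mathbf Y=(\mathbf X-\mathbf x_{\rm opt})/\sigma$ and $\Lambda=(\lambda-\lambda_{\rm opt})/\sigma$. We use as coordinates the normalized constraint value and the normalized gradient of $h$:

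$$G=Y_1,\qquad \boldsymbol\xi=\frac{\mathbf H\mathbf Y+(\Lambda+\mu G)\mathbf e_1}{1+\mu}.$$

For each $\mu$, the map $(\mathbf Y,\Lambda)\mapsto(\boldsymbol\xi,G)$ is a linear bijection. Put

$$\kappa=\frac\mu{1+\mu},\qquad \mathbf A=\frac{\mathbf H+\mu\mathbf e_1\mathbf e_1^T}{1+\mu},\qquad D=\boldsymbol\xi^T\mathbf Z+\tfrac12\mathbf Z^T\mathbf A\mathbf Z .$$

An iteration is a success if and only if $D\le0$. The tests become (i) $\kappa(G+Z_1)^2<k_1|D|/n$ and (ii) $k_2|Z_1|<|G|$. A failure multiplies $(\boldsymbol\xi,G)$ by $\gamma^{1/4}$. A success gives

$$\mu'=\beta\mu,\qquad G'=\frac{G+Z_1}\gamma,\qquad \boldsymbol\xi'=\frac{1+\mu}{\gamma(1+\mu')}(\boldsymbol\xi+\mathbf A\mathbf Z)+\kappa'G'\mathbf e_1. \tag{1}$$

The state space is $\{\boldsymbol\xi\ne\mathbf 0\}\times\mathbb R\times\mu_0\gamma^{\mathbb Z/4}$, and almost surely the chain never leaves it. Excluding $\boldsymbol\xi=\mathbf 0$ is necessary: for strictly convex $h$, no success is possible from there.

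These formulas extend to $\mu=\infty$ by setting $\kappa=1$, $\mathbf A=\mathbf e_1\mathbf e_1^T$ and $(1+\mu)/(1+\mu')=1/\beta$. We call the resulting process the *limit chain*. It does not depend on the problem. One decrease cancels four increases, which leads to the following condition.

**Condition (C).** Under every invariant probability of the limit chain, $\mathrm P(\text{decrease})>\frac15\mathrm P(\text{success})$.

## 4. THE LIMIT CHAIN

Write $w=\xi_1$ and $\rho=\|(\xi_2,\dots,\xi_n)\|$. The triple $z=(G,w,\rho)$ is itself a Markov chain, with $D=wZ+\rho N+Z^2/2$ for independent standard normal variables $Z=Z_1$ and $N$. Define

$$p(z)=\mathrm P(D\le0),\qquad q(z)=\mathrm P(\text{(ii) fails}\mid D\le0).$$

### 4.1 A Successful Step

Fix $z$ and let

$$x=|w|,\qquad y=\operatorname{sign}(w)G,\qquad \zeta=-\operatorname{sign}(w)Z,\qquad u=x-\zeta .$$

After changing the sign of $N$, success means $|u|\le R$, where $R=\sqrt{(x^2+2\rho N)_+}$. In Sections 4.1 and 4.2, expectations involving $\zeta$ or $u$ are conditional on success, while those involving $R$, $N$ or $Z$ are not.

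The density of $\zeta$ is $\varphi\alpha/p$, where $\alpha(t)=\Phi((xt-t^2/2)/\rho)$, and $\alpha=\mathbf 1_{[0,2x]}$ if $\rho=0$. The density of $|u|$ is $kQ/p$, where

$$k(t)=\varphi(x-t)+\varphi(x+t)=2\varphi(x)\cosh(xt)e^{-t^2/2},\qquad Q(t)=\mathrm P(R\ge t).$$

Given $|u|=t$, the variable $u$ is negative with probability $1/(1+e^{2xt})$. Set

$$m_j=\mathrm E\zeta^j,\quad s_j=\mathrm E|u|^j,\quad O_j=\mathrm E[\zeta^j(\zeta-x)_+],\quad\theta=\frac1{2p},\quad m(x)=\frac{\varphi(0)-\varphi(2x)}{\Phi(2x)-1/2}.$$

The function $m$, with $m(0)=0$, is the mean of $\zeta$ when $\rho=0$. It is increasing and smaller than $c$.

**Lemma 1.** *(a) For every $\rho$, the probability $p$ is at most $1/2$ and increases with $x$. Moreover $\mathrm EF(|\zeta|)\le\theta\,\mathrm EF(|N|)$ for $F\ge0$, and $m_3\ge0$, and $0\le m_1\le m(x)$.*

*In the remaining parts, let $\rho\le1/4$.*

*(b) We have $p\ge0.48x$ for $x\le0.6$, $p\ge0.4x$ for $x\le1$, and $p\ge0.429$ for $x\ge1$.*

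*(c) Let $(\ell,\bar D)=(1,0.23)$ if $x\le1$, and $(\ell,\bar D)=(1.15,0.14)$ if $1<x\le5/4$. For $x\le5/4$ and $1\le j\le4$,*

$$s_j\le\frac{\ell(x^2+0.62)^{j/2}}{j+1},\qquad m_4\le3m_2,\qquad m_2\le xm_1+\bar D .$$

*(d) We have $O_j\le\frac12\mathrm E[(x+|u|)^j|u|]$. For $x>0$ we also have*

$$O_0\le\frac{0.14}x,\qquad O_1\le0.14+\frac{0.121}{x^2},\qquad O_2\le0.14x+\frac{0.242}x+\frac{0.161}{x^3}.$$

*(e) For $x\ge5/4$ and $t_0=1.75x$, we have $1-2p\le0.059x^{-3}+2\Phi(-t_0)$ and*

$$c-m_1\le e_1:=0.063x^{-2}+2\varphi(t_0),\qquad 2c-m_3\le e_3:=0.02x^{-4}+2(t_0^2+2)\varphi(t_0).$$

*In particular $\theta\le1.063$, $m_1\ge0.684$ and $m_3\ge1.09$.*

PROOF. (a) For $t\ge0$, the sum $\alpha(t)+\alpha(-t)$ is at most 1 and increases with $x$, and $\alpha(t)\ge\alpha(-t)$. This gives everything except $m_1\le m(x)$.

Let $I(r)=\int_{x-\sqrt{r_+}}^{x+\sqrt{r_+}}(t-m(x))\varphi(t)\,dt$. Then $I(x^2)=0$ and $p(m_1-m(x))=\mathrm EI(x^2+2\rho N)$. By the symmetry of $N$, it suffices to show $I'(x^2+v)\le I'(x^2-v)$ for $v>0$. With $\delta=x-m(x)\in[0,x\tanh(x^2)]$,

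$$2I'(r^2)=(1+\delta/r)\varphi(x+r)-(1-\delta/r)\varphi(x-r)=k(r)(\delta/r-\tanh(xr)).$$

For $v>x^2$, the last expression gives $I'(x^2+v)\le0=I'(x^2-v)$. For $v<x^2$, put $r_1=\sqrt{x^2-v}$ and $r_2=\sqrt{x^2+v}$. Since $r_2\ge\delta$ and $r_2-x\le x-r_1$, each term of the middle expression is no larger at $r_2$ than at $r_1$.

(b) For $|\varepsilon|\le1$, the power series gives $\frac12(\sqrt{1+\varepsilon}+\sqrt{1-\varepsilon})\ge1-0.293\,\varepsilon^2$. Pairing $N$ with $-N$ yields

$$\mathrm E\min(R,\sqrt2x)\ge xA(x),\qquad A(x)=1-0.293\,\mathrm E\min\bigl(N^2/(4x^4),1\bigr). \tag{2}$$

For $x\le1$ the function $k$ is decreasing. Hence $p=\mathrm E\int_0^Rk\ge xA(x)B(x)$, where $B(x)=[\Phi((1+\sqrt2)x)-\Phi((1-\sqrt2)x)]/(\sqrt2x)$. The function $A$ increases and $B$ decreases, so the following values prove (b).

| $x$ | 0 | 0.4 | 0.5 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
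| $A(x)\ge$ | 0.707 | 0.756 | 0.783 | 0.813 | 0.878 | 0.932 |
| $B(x)\ge$ | | 0.704 | 0.662 | 0.617 | 0.533 | 0.461 |

(c) The function $k$ is unimodal on $[0,\infty)$, with $\max k\le\ell k(0)$. Thus $k(t)\le\ell k(t')$ whenever $t'\le t$. This gives $\mathrm P(|u|>r)\le\ell\int_r^\infty Q/\int_0^\infty Q$, and so $s_j\le\ell\,\mathrm ER^{j+1}/((j+1)\mathrm ER)$.

The law of $N$ weighted by $R$ is smaller, in likelihood ratio order, than its law weighted by $\sqrt{N_+}$. The latter has mean below 1.05 and second moment $3/2$. Therefore

$$\mathrm ER^5/\mathrm ER\le x^4+1.05x^2+3/8\le(x^2+0.62)^2 .$$

Jensen's inequality gives the bounds for $j<4$.

Next, the integral of $(t^4-3t^2)\varphi(t)$ over $[x-r,x+r]$ equals $(x-r)^3\varphi(x-r)-(x+r)^3\varphi(x+r)$. This is nonpositive when $x^2\le3$, so $m_4\le3m_2$.

Finally, $m_2-xm_1=\mathrm E[u^2-x|u|\tanh(x|u|)]$. For $x\le1$ this is at most $(1-x^2)s_2+x^4s_4/3\le0.23$. For $1\le x\le5/4$, write

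$$p(m_2-xm_1)=\int_0^\infty t\,[(x+t)\varphi(x+t)-(x-t)\varphi(x-t)]\,Q(t)\,dt .$$

The function $v\varphi(v)$ decreases for $v\ge1$, so the bracket is nonpositive when $x-t\ge1$. The ranges $0\le x-t\le1$ and $t>x$ contribute at most

$$\int_0^1(\tfrac54-v)[(2-v)\varphi(2-v)-v\varphi(v)]\,dv\le0.033,\qquad\int_0^\infty(\tfrac54+v)(0.108+0.399v)\Phi(-4v)\,dv\le0.025 .$$

Dividing by $p\ge0.429$ gives the claim.

(d) We have $O_j=\mathrm E[(x+|u|)^j|u|/(1+e^{2x|u|})]$. The maxima of $t^i/(1+e^t)$ over $t\ge0$, for $i=1,2,3$, are below 0.28, 0.483 and 1.285.

(e) We have $-N_-/(2x)\le R-x\le N_+/(4x)$, and

$$1-2p=2\mathrm E[\Phi(x-R)-\tfrac12]+2\mathrm P(Z>x+R).$$

The pairing used for (2) bounds the first term by $2\varphi(0)x(1-A(x))\le0.059x^{-3}$. The second term is at most $\Phi(-2x)+2\Phi(-2x/\sqrt{1.16})$. This is at most $2\Phi(-t_0)$, because the inequality holds at $x=5/4$ and the ratio of its two sides decreases with $x$. Consequently $\mathrm E[Z^j;Z>x+R]\le\mathrm E[Z^j;Z>t_0]$ for $j=1,3$. Since $m_j\ge2pm_j$,

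$$m_1\ge2\mathrm E\varphi(x-R)-2\varphi(t_0),\qquad m_3\ge2\mathrm E[((x-R)^2+2)\varphi(x-R)]-2(t_0^2+2)\varphi(t_0).$$

We conclude with $\varphi(t)\ge\varphi(0)(1-t^2/2)$ and $(t^2+2)\varphi(t)\ge2\varphi(0)(1-t^4/8)$. □

### 4.2 An Energy Inequality

If $\sigma$ and $\mu$ were held fixed, a success would lead from $z$ to

$$\hat z=(G+Z,\ w+G+2Z,\ \rho).$$

Thus $G$ acts as the velocity of $w$, and selection acts as a restoring force of mean size about $c$. The energy of this oscillator is $G^2/2+c|w-G|$. It is an analogue, for normalized steps, of the velocity-based Lyapunov functions used for primal-dual gradient flows [11]. We use a corrected version of its square:

$$V(z)=\tfrac14y^4+cy^2(x-y)_++\tfrac12(x-y)^2+d(x-2y)^2,\qquad T(z)=\mathrm E[V(\hat z)\mid\text{success}]-V(z).$$

Call $z$ *critical* if $G\ne0$ and $-2/5\le w/G<1/4$. At critical states the accepted steps can be so short that test (ii) holds however small $G$ is.

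**Proposition 1.** *Let $k_2\ge5$ and $\rho\le1/4$. Then $T\le1.99$ at critical states, and $T\le10q-3.01$ at all other states.*

PROOF. Noncritical states satisfy $-5x/2\le y\le4x$, and states with $|y|\le x$ are noncritical. By Lemma 1(a),

$$10q-3\ \ge\ 7-10\theta\,(2\Phi(|y|/5)-1)\ \ge\ 7-c|y|/p . \tag{3}$$

At noncritical states it therefore suffices to prove $T+c|y|/p\le6.99$. We have

$$V(\hat z)=\tfrac14(y-\zeta)^4+c(y-\zeta)^2\psi+\tfrac12u^2+d(x-y)^2,\qquad\psi=|u|\,\mathbf 1_{\{u(x+y-2\zeta)>0\}} . \tag{4}$$

For $y=-a\le0$, expanding (4) gives

$$\begin{aligned}T\le{}&(m_1-c)a^3+(\tfrac32m_2+cO_0-cx+1-3c^2)a^2+(m_3+2cO_1-2c^2x)a\\&+\tfrac14m_4+\tfrac12m_2-xm_1+cO_2+c\,\mathrm E[u^3;\ 2\zeta<x-a].\end{aligned} \tag{5}$$

The last term arises because $|y-\zeta|\le u$ on the event $2\zeta<x-a$.

For $y=x+b$ with $b\ge0$, the bound $\psi\le|u|$ gives

$$T\le-m_1b^3+B_2b^2+B_1b+B_0, \tag{6}$$

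where

$$\begin{aligned}B_2&=\tfrac32(s_2-x^2)+cs_1+1-3c^2,\\ B_1&=\mathrm E[u^3+2cu|u|]-x^3-4dx,\\ B_0&=\tfrac14(s_4-x^4)+cs_3+\tfrac12s_2-dx^2 .\end{aligned}$$

*Case 1: $x\le5/4$ and $y\le0$.* On each interval in the table below, $m_1\le\bar m$. By Lemma 1(c) we may substitute into (5)

$$m_2\le x\bar m+\bar D,\qquad m_3\le xm_2+O_2,\qquad\tfrac14m_4+\tfrac12m_2-xm_1\le\tfrac14x\bar m+\tfrac54\bar D ,$$

and bound the last term of (5) by $cs_3$. On $[0,0.8]$ we use the first bound of Lemma 1(d), with the bounds on $s_j$ evaluated at $x=0.8$. On the other intervals we use the remaining bounds of Lemma 1(d).

For fixed $a$, the resulting bound is convex in $x$ on each interval. At the endpoints it is at most the following cubic.

| interval | $\bar m$ | $x$ | $a^3$ | $a^2$ | $a$ | $1$ | maximum over $a\ge0$ is below |
|---|---|---|---|---|---|---|---|
| $[0,0.8]$ | 0.647 | 0 | −0.15 | −0.34 | 0.52 | 0.72 | 0.89 |
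| | | 0.8 | −0.15 | −0.20 | 0.97 | 1.26 | 1.89 |
| $[0.8,1]$ | 0.723 | 0.8 | −0.074 | −0.195 | 0.89 | 1.30 | 1.97 |
| | | 1 | −0.074 | −0.16 | 0.64 | 1.32 | 1.74 |
| $[1,1.25]$ | 0.773 | 1 | −0.024 | −0.22 | 0.60 | 1.28 | 1.65 |
| | | 1.25 | −0.024 | −0.158 | 0.59 | 1.517 | 1.97 |

Hence $T\le1.97$. Now let $a\le5x/2$. If $x\le1$, then $ca/p\le5$. If $x\ge1$, then $ca/p\le1.87a$. After adding $1.87a$, the last two cubics are increasing on $[0,25/8]$ and stay below 6.94.

*Case 2: $x\le5/4$ and $0\le y\le x$.* Since $V(z)\ge d(x-y)^2$,

$$T\le\mathrm E[\tfrac14(y-\zeta)^4+c(y-\zeta)^2|u|]+\tfrac12s_2 .$$

The right side is convex in $y$. Using $m_4\le3.32$ and $s_2\le0.84$, we get $T\le\max(\frac14m_4+c\sqrt{m_4s_2},\ \frac14s_4+cs_3)+\frac12s_2\le2.6$. Also $cy/p\le2.4$.

*Case 3: $x\le5/4$ and $y\ge x$.* The expectation in $B_1$ equals $\mathrm E[(|u|^3+2cu^2)\tanh(x|u|)]$. It is at most $x(s_4+2cs_3)$ and at most $s_3+2cs_2$. Lemma 1(c) then gives the following bounds.

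- For $x\le0.6$: $B_2\le0$, $B_1\le0$ and $B_0\le0.33$. If $y\le4x$, then $cy/p\le6.65$.
- For $0.6\le x\le1$: $B_2\le-0.56$, $B_1\le0$ and $B_0\le0.61$. If $v=b/x\le3$, then $T+cy/p\le2.61+2v-0.2v^2\le6.81$.
- For $1\le x\le5/4$: $B_2\le-0.56$, $B_1\le0.04$ and $B_0\le0.61$. Then $T+cy/p\le3.11+2.04b-0.56b^2\le5$.

In all three ranges $T\le1$ for every $b\ge0$, which covers the critical states.

In the remaining cases $x\ge5/4$, so $c/p\le1.7$.

*Case 4: $y\le-x$.* By Lemma 1(a) and (e),

$$m_2\le\theta,\quad m_3\le2c\theta,\quad m_4\le3\theta,\quad O_0\le0.108,\quad O_1\le0.225,\quad O_2\le0.497 .$$

The event in the last term of (5) forces $\zeta<0$. That term is therefore at most $\theta c^2\int_0^\infty(x+t)^3\Phi(-4xt)\,dt\le0.068x^2+0.04$. With $\theta\le1.063$ and $0.684\le m_1\le c$, the resulting bound decreases in $x$ on $[5/4,a]$. Evaluating it at $x=5/4$ gives

$$T\le-0.226a^2+0.47a+1.02 .$$

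Hence $T\le1.3$ and $T+1.7a\le6.3$.

*Case 5: $|y|\le x$.* Use $\psi\le|u|=u+2(\zeta-x)_+$. With $\psi$ replaced by $u$, the expression (4) is, up to a term free of $\zeta$,

$$\tfrac14\zeta^4-(y+c)\zeta^3+(\tfrac32y^2+2cy+cx+\tfrac12)\zeta^2-(y^3+cy^2+2cxy+x)\zeta .$$

If $\zeta$ had the half-normal moments $(c,1,2c,3)$, the mean of that version of (4), minus $V(z)$, would be exactly $-\eta(y^2+\frac12)$. The coefficient of $\zeta^2$ is positive. Lemma 1 therefore gives $T\le-\eta y^2+\mathcal E(x,y)$, where

$$\begin{aligned}\mathcal E={}&e_1(y_+^3+cy_+^2+2cxy_++x)+(\theta-1)(\tfrac32y^2+2cy_++cx+\tfrac54)\\&+\max\bigl(e_3(y_++c),\,2c(\theta-1)y_-\bigr)+2c\theta\,\mathrm E[(y-|N|)^2(|N|-x)_+].\end{aligned}$$

Insert the bounds of Lemma 1(e), treating the two signs of $y$ separately. Bound the contribution $0.063x^{-2}y_+^3$ by $0.063|y|$, and bound every other contribution by its maximum over $|y|\le x$. These maxima decrease with $x$. Evaluating them at $x=5/4$, 2 and 3 gives:

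- $\mathcal E\le3.1$ and $\mathcal E(x,x)\le2.5$ for $5/4\le x\le2$;
- $\mathcal E\le1.21$ for $2\le x\le3$;
- $\mathcal E\le0.29+0.07|y|$ for $x\ge3$.

For $x\le3$ it follows that $T+1.7|y|\le6.5$. For $x\ge3$ we have

$$T\le0.29+0.07|y|-\eta y^2 . \tag{7}$$

In that range $\theta\le1.003$, so (3) gives $10q-3\ge20\Phi(-|y|/5)-3.03$. The function $20\Phi(-t/5)-3+\eta t^2-0.07t$ has second derivative at least $2\eta$ on $[0,\infty)$. At $t=7$ its value exceeds 0.402 and its derivative has modulus below 0.02. It therefore exceeds 0.39 everywhere on $[0,\infty)$, and (7) gives $T\le10q-3.07$.

*Case 6: $y\ge x$.* The computation of Case 5 at $y=x$ shows $B_0\le-\eta x^2+\mathcal E(x,x)$. We have $s_2=x^2-2xm_1+m_2\le x^2$ and $\mathrm Eu^3-x^3=-3x^2m_1+3xm_2-m_3$. With Lemma 1(e), these give

$$B_2+\eta\le0.732-1.254x,\qquad B_1+2\eta x\le-0.456x^2+0.553x+0.607 .$$

Substituting in (6), we obtain:

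- for $x\le2$, $T+1.7y\le5.9+2.29b-0.83b^2-0.68b^3\le6.9$;
- for $2\le x\le3$, $T+1.7y\le6.31+1.7b-1.77b^2\le6.8$;
- for $x\ge3$, the bound (7), which suffices as in Case 5.

At critical states $y>4x\ge5$, and each of these bounds gives $T<0$. □

### 4.3 Frequency of Decreases

In this subsection $n$ is large, and the constants $C,c'$ depend only on $k_1$ and $k_2$.

Let $z_0=z,z_1,\dots$ be the successive states from which a success occurs. If $\nu$ is invariant for the limit chain, then $p\nu/\nu(p)$ is invariant for $(z_k)$. Given $z$, the pair $(Z,N)$ is now conditioned on success. The success leads to $z'$, where

$$G'=\frac{G+Z}\gamma,\qquad w'=G'+\frac{w+Z}{\gamma\beta},\qquad\rho'=\frac\rho{\gamma\beta}.$$

It is followed by $J\ge0$ failures, so that $z_1=\gamma^{J/4}z'$. In particular

$$\frac{w_1}{G_1}=1+\frac1\beta\,\frac{w+Z}{G+Z}. \tag{8}$$

**Lemma 2.** *(a) We have $p\ge c'\min(1,|w|+\sqrt\rho)$. For $|t|\ge1$, the density of $Z$ is at most $C\varphi(t)$. As $\|\boldsymbol\xi\|\to\infty$,*

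$$p=\tfrac12+O(1/\|\boldsymbol\xi\|),\qquad m_1=c|w|/\|\boldsymbol\xi\|+O(1/\|\boldsymbol\xi\|).$$

*(b) For $t>0$, $\mathrm P(|w'|\le t|G'|\mid z)\le Ct(1+\|z\|)$.*

*(c) With $\Delta=\|z_1-\hat z\|$, we have $\mathrm E[\Delta^{0.9}\mid z]\le C((1+\|z\|)/n)^{0.9}$.*

*(d) If $\|z\|\ge20$, then $\mathrm E[J\mid z]\le C\ln n$ and $\mathrm E[\mathrm E[J\mid z']^2\mid z]\le Cn^2$.*

PROOF. (a) For the lower bound, use $\alpha\ge1/2$ on $[0,2x]$ and $\alpha\ge\Phi(-1/2)$ on $[0,\sqrt\rho]$. This also gives the density bound when $x\ge1/4$. When $x<1/4$ and $|t|\ge1$, we have $\alpha(t)\le\Phi(-1/(4\rho))\le Cp$.

The success region differs from the half-plane $\{wZ+\rho N\le0\}$ only where $|wZ+\rho N|\le Z^2/2$. The Gaussian integral of $1+|Z|$ over this set is $O(1/\|\boldsymbol\xi\|)$, which gives the expansions.

(b) We may assume $t\le1/10$. For either value of $\beta$, the event confines $Z$ to an interval of length at most $t|w-G|$, on which $|G+Z|\le|w-G|/1.6$.

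If $|G|\le10(|w|+\sqrt\rho)$, then (a) gives $|w-G|/p\le C(1+\|z\|)$. Otherwise $|Z|\ge0.3|G|\ge3|w|$ on the interval. The acceptance probability there is at most $\Phi(-G^2/(70\rho))\le C\sqrt\rho/|G|$, and (a) again gives the claim.

(c) Write $\gamma^{J/4}-1=(\gamma^{1/4}-1)\sum_{i<J}\gamma^{i/4}$. After $i$ failures, the success probability is $p_i\ge c'\min(1,\gamma^{i/4}\|\boldsymbol\xi'\|)$. For the indices with $\gamma^{i/4}\|\boldsymbol\xi'\|\le1$, use $\sum_i\mathrm P(J\ge i\mid z')p_i\le1$. The other indices contribute a convergent geometric series. Hence

$$\mathrm E[\gamma^{J/4}-1\mid z']\le C(1+1/\|\boldsymbol\xi'\|)/n . \tag{9}$$

The conditional mean of $\Delta$, given the successful step, is therefore at most $C(1+\|z\|+|Z|+|G'/w'|)/n$. Now apply Jensen's inequality and (b).

(d) By (9) and Jensen's inequality, $\mathrm E[J\mid z']\le Cn\ln(1+C(1+1/|w'|)/n)$. It suffices to integrate this against the bound $\mathrm P(|w'|\le t\mid z)\le Ct$ for $t\le1$. That bound follows from (a): either $\|\boldsymbol\xi\|\ge1$ and $Z$ has a bounded density, or $|G|\ge19$ and $|w'|\le1$ forces $|Z|\ge1$. □

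**Proposition 2.** *Let $k_1>0$ and $k_2\ge5$. Condition (C) holds for all sufficiently large $n$.*

PROOF. Take a sequence $n\to\infty$ and, for each $n$, an invariant probability $\nu$ of the limit chain. Probabilities refer to the corresponding stationary chain $(z_k)$. We show that $\liminf\mathrm P(\text{decrease})>1/5$.

*Step 1: decreases are rare at large states.* Fix $M$ and $m$. Consider initial states with $|G|\le M$ and $\|\boldsymbol\xi\|\to\infty$ as $n\to\infty$. Along a subsequence, $G$ and the direction of $(w,\rho)$ converge. By (9), the rescaling factors tend to 1 in probability. So the first $m$ values of $G$ converge in law to a random walk whose steps have density at most $2\varphi(0)$.

By the Kolmogorov–Rogozin inequality [14], such a walk lies in $[-M,M]$ at time $k\ge1$ with probability at most $C(M+1)/\sqrt k$. Fact (W), with $m$ arbitrarily large, gives

$$\lim_{L\to\infty}\limsup_n\mathrm P(|G|\le M,\ \|\boldsymbol\xi\|\ge L)=0 .$$

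A decrease requires $|Z|\ge|G|/k_2$. With Lemma 2(a), we obtain

$$\lim_{L\to\infty}\limsup_n\mathrm P(\text{decrease},\ \|z\|\ge L)=0 . \tag{10}$$

*Step 2: a balance equation for $\rho$.* Let $\omega:[0,\infty)\to[0,1]$ be Lipschitz, zero near 0, and equal to 1 for large arguments. In one iteration of the limit chain, $\ln\rho$ changes by $\frac14\ln\gamma\,(\mathbf 1_{\rm failure}-5\cdot\mathbf 1_{\rm increase})$.

The function $\int_0^\rho\omega(r)r^{-1}dr$ has bounded increments, so their mean under $\nu$ is zero. Its Taylor remainder is $O(n^{-2})$, and it vanishes outside a set on which $p$ is bounded below. Dividing by $\nu(p)$ gives

$$\mathrm E\bigl[\omega(\rho)\,(5\cdot\mathbf 1_{\rm decrease}-6+1/p)\bigr]=O(1/n). \tag{11}$$

Choose $\omega=0$ on $[0,L]$ and $\omega=1$ beyond $L+1$. For large $L$ we have $1/p\le3$ on the support of $\omega$. Then (10) and (11) show that $\lim_L\limsup_n\mathrm P(\rho>L)=0$.

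*Step 3: the laws of $z$ are tight.* Let

$$U=\tfrac12G^2+c\sqrt{(w-G)^2+\rho^2},\qquad\delta(z)=\mathrm E[U(\hat z)-U(z)\mid z].$$

In the notation of Section 4.1,

$$\delta=\tfrac12m_2-ym_1+c\,\mathrm E\sqrt{u^2+\rho^2}-c\sqrt{(x-y)^2+\rho^2}.$$

Write $x=\|\boldsymbol\xi\|\cos\tau$ and $m_1=c\cos\tau'$, with $\tau,\tau'\in[0,\pi/2]$. The last square root is at least $(x-y)\cos\tau'+\rho\sin\tau'$. Also $1-\cos(\tau-\tau')\le|\cos\tau-\cos\tau'|$. Concavity of the square root then gives

$$\delta\le\tfrac12m_2-cm_1\cos\tau+\frac{cm_2}{2\|\boldsymbol\xi\|}+\|\boldsymbol\xi\|\,|m_1-c\cos\tau| .$$

For bounded $\boldsymbol\xi$, the definition of $\delta$ gives directly $\delta\le O(1)-(c-m(x))|y|$. With Lemma 2(a), these two bounds show that $\delta\le C$ everywhere.

If $\rho\le L$ and $x\to\infty$, the proof of Lemma 1(e) gives $m_1=c-O(x^{-2})$, and $m_2\to1$. Hence $\limsup\delta\le\frac12-c^2=-d$. So for each $L$ there is $K\ge1$ such that $\delta\le-3d/4$ whenever $\rho\le L$ and $U\ge K$.

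For $M\ge K$ and a small $a>0$, define $F$ by

$$F(0)=0,\qquad F'(t)=\min(1+t,M)^a\frac n{n+t}.$$

The ratio $F'(t)/(1+t)^a$ is nonincreasing, which implies $F(t+v)-F(t)\le F'(t)(v+av^2/(1+t))$. The conditional second moment of $U(\hat z)-U(z)$ is at most $C(1+U)$. Choose $a$ with $Ca\le d/4$. The conditional mean of $F(U(\hat z))-F(U(z))$ then has expectation at most

$$CK^a+CM^a\mathrm P(\rho>L)-\frac d2M^a\,\mathrm E\Bigl[\frac n{n+U};\,U\ge M\Bigr]. \tag{12}$$

It remains to bound $\mathcal R=F(U(z_1))-F(U(\hat z))$, with $M$ fixed. We use $U(z_1)\le\gamma^{J/2-\mathbf 1_{\rm increase}}U(\hat z)$, which implies $\mathcal R\le M^aJ$. There are three ranges of $z$.

First let $\|z\|\le n^{1/10}$. We have $|U(z_1)-U(\hat z)|\le C((1+\|\hat z\|)\Delta+\Delta^2)$ and $F(t+v)-F(t)\le M^an\ln(1+v/n)$ for $v\ge0$. Thus

$$\mathcal R\le CM^a\bigl(n^{0.2}((1+\|\hat z\|)\Delta)^{0.8}+n^{0.6}\Delta^{0.8}\bigr).$$

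By Lemma 2(c) and Hölder's inequality, the conditional mean of this bound tends to zero uniformly.

Next let $z\in B=\{\|z\|>n^{1/10},\ \|\boldsymbol\xi\|\le3|G|\}$, and put $m=\lfloor n^{1/20}\rfloor$. With probability $1-o(1/m)$, the next $m$ successes all have $|Z|\le\ln n$. Then $|G|\ge n^{1/10}/8$ throughout. By (8), the ratio $w/G$ grows by at least $1/2$ per step while it lies in $[-3,3]$, and it stays above 3 afterwards. Fact (W) gives $\mathrm P(B)\le C/m$. By Lemma 2(d), the set $B$ contributes at most $o(1)$.

Finally let $\|z\|>n^{1/10}$ and $\|\boldsymbol\xi\|>3|G|$. The event $|Z|>\ln n$ contributes at most $o(1)$, by Lemma 2(d) and the Cauchy–Schwarz inequality. On its complement, uniformly, $\|\boldsymbol\xi'\|\to\infty$ and $U(\hat z)/U\to1$. Moreover $J$ has uniformly geometric tails and mean tending to 1. The conditional mean of $\mathcal R$ is therefore at most

$$M^a\ln2\,\frac U{n+U}\Bigl(\mathrm P(\text{decrease}\mid z)-\frac12\Bigr)+o(1).$$

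Using (10), the three ranges together contribute at most $-\frac13M^a\mathrm E[U/(n+U)]+o(1)$. Add this to (12) and apply (S). We obtain

$$\limsup_n\mathrm P(U\ge M)\le C(K/M)^a+C\limsup_n\mathrm P(\rho>L).$$

Letting $M\to\infty$ and then $L\to\infty$ proves tightness. By Lemma 2(c), it follows that $\Delta\to0$ in probability.

*Step 4: counting decreases.* A success has $|D|\le w^2/2+\rho|N|$. Given $z$, test (i) therefore holds with probability at most

$$C(|w|+\sqrt\rho)/(p\sqrt n)\le C(1+\|z\|)/\sqrt n .$$

By tightness, we may replace $\mathrm P(\text{decrease}\mid z)$ by $q(z)$ in expectations, with error $o(1)$.

Take $\omega=0$ on $[0,0.24]$ and $\omega=1$ on $[0.25,\infty)$, and put $\bar\omega=1-\omega$. For $\rho\ge0.24$, we compare with $x=0$ and $R=\sqrt{0.48N_+}$ to get

$$p\ge c\,(\mathrm ER-\mathrm ER^3/6)\ge0.208 .$$

Equation (11) then gives

$$\mathrm E[\omega(5q-1)]\ge0.19\,\mathrm E\omega-o(1). \tag{13}$$

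For small $\rho$, apply stationarity to the bounded function $\bar\omega(\rho)\min(V,M)$. Its only discontinuity is at $w=0$. The $w$-coordinates of $z_1$ and $\hat z$ have different signs only if $|w'|\le C|G'|/n$, which has vanishing probability by Lemma 2(b). So we may replace $z_1$ by $\hat z$, and we obtain $\mathrm E[\bar\omega T;V\le M]\ge-o(1)$.

Let $\mathbf 1_{\rm cr}$ be the indicator of the critical states. On the support of $\bar\omega$, Proposition 1 gives $T\le10q-3.01+5(1-q)\mathbf 1_{\rm cr}$. This upper bound is a bounded function, so by tightness we may let $M\to\infty$:

$$\mathrm E\bigl[\bar\omega\,(10q-3.01+5(1-q)\mathbf 1_{\rm cr})\bigr]\ge-o(1). \tag{14}$$

If test (ii) holds, then $|Z/G|<1/5$ and $\beta>1$. By (8), the inequality $w/G\ge-2/5$ then implies $w_1/G_1\ge1/4$. With $I=\mathbf 1_{\{G\ne0,\ w/G\ge1/4\}}$, it follows that

$$\mathbf 1_{\rm cr}(z)\,\mathbf 1_{\{\text{(ii) holds}\}}\le I(z_1)-I(z)+\mathbf 1_{\{\text{(ii) fails}\}} .$$

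Multiply by $\bar\omega(\rho)$ and take expectations. By stationarity and $\Delta\to0$, we get $\mathrm E[\bar\omega(1-q)\mathbf 1_{\rm cr}]\le\mathrm E[\bar\omega q]+o(1)$. Then (14) becomes

$$\mathrm E[\bar\omega(5q-1)]\ge\tfrac1{300}\mathrm E\bar\omega-o(1).$$

Adding (13) gives $\liminf\,(5\,\mathrm P(\text{decrease})-1)\ge1/300$. □

## 5. ANALYSIS OF STABILITY

We now fix $n\ge2$, parameters $k_1,k_2>0$, and a problem from Section 2. Constants may depend on all of these. We write $P$ for the kernel of the chain $z=(\boldsymbol\xi,G,\mu)$ and $p$ for its success probability.

### 5.1 Irreducibility and Aperiodicity

We follow the control-path method of [13, 8], but argue directly because the update is discontinuous.

**Proposition 3.** *The chain is irreducible and aperiodic, and compact sets are petite.*

PROOF. Put $\mathbf x=\mathbf X-\mathbf x_{\rm opt}$ and $l=\lambda-\lambda_{\rm opt}$. Up to a constant, $h=\frac12\mathbf x^T\mathbf H\mathbf x+lx_1+\frac\mu2x_1^2$.

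We construct finite sequences of samples along which every decision is made by strict inequalities. Nearby samples and nearby initial states then give nearby outcomes. Our target is the state $z^\circ$ with $\mathbf Y=\mathbf e_2$, $\Lambda=0$ and $\mu=\mu_0$.

Near a point with $x_1=0$ and $\mathbf x\ne\mathbf 0$, the gradient of $h$ is not parallel to $\mathbf e_1$, since $\mathbf x^T\mathbf H\mathbf x>0$. Three moves are available there.

- A long step along $\mathbf e_2$ is a failure.
- A short descent step that keeps $x_1$ fixed is an increase.
- A short step almost along the level set of $h$ is a decrease, provided it changes $x_1$ by more than $|x_1|/k_2$, ends at $x_1\ne0$, and has $\Delta h<0$ close enough to 0.

Starting from $x_1=0$, any finite sequence of these moves can be made with an arbitrarily small change of $(\mathbf x,l)$. With $i$ increases, $j$ decreases and $k$ failures, $\mu$ is multiplied by $\gamma^{i/4-j}$ and $\sigma$ by $\gamma^{i+j-k/4}$. Thus $\mu$ and $\sigma$ can be multiplied by any two integer powers of $\gamma^{1/4}$.

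Now start from any state, with step-size $\sigma_0$.

1. One success gives $x_1\ne0$. Further very short successes are increases, and they make $lx_1+\mu x_1^2/2$ arbitrarily large.
2. The jump to $\mathbf x=\sigma_0\mathbf e_2$ is then a success.
3. Use increases to make $\mu$ large. If $l\ne0$, step to $x_1=-l/\mu$ and then back to $x_1=0$, each time with a small fixed descent in the other coordinates. For large $\mu$ both steps are successes satisfying (i), and they result in $l=0$.
4. Restore $\sigma=\sigma_0$ and set $\mu=\mu_0$.

So every neighborhood of $z^\circ$ is reached in a fixed number of steps, with probability locally bounded below.

Along two increases from $z^\circ$, the final $(\mathbf Y,\Lambda)$ is a surjective affine function of the two samples. Hence some neighborhood of $z^\circ$ is a small set. This proves irreducibility. It also shows that every state has a small neighborhood, so compact sets are petite.

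The choice $(i,j,k)=(4,1,20)$ leads from $z^\circ$ arbitrarily close to $z^\circ$ in 25 steps. The success $\mathbf x\mapsto\gamma^{-1/4}\mathbf x$, followed by $(i,j,k)=(3,1,21)$, does so in 26 steps. This proves aperiodicity. □

### 5.2 Drift of the Normalized State

The next function extends the drift function of [6], which penalizes step-sizes that are too small or too large. The new difficulty is that a multiplier update can almost cancel the gradient.

**Proposition 4.** *There are constants $M_1\ge M_2\ge1$, $R_0\ge1$ and $\vartheta<1$ with the following property. Let $M=M_1$ if $G\ne0$ and $\xi_1/(\kappa G)<-1/2$, and let $M=M_2$ otherwise. Define*

$$S=\|\boldsymbol\xi\|+M\kappa|G|,\qquad B=\max(1,R_0/\|\boldsymbol\xi\|)^2,\qquad V_1=((1+S)B)^{1/4}.$$

*Then $PV_1\le\vartheta V_1+C$ for all $\mu\in(0,\infty]$.*

PROOF. On a success, $\boldsymbol\xi'$ is one of two affine functions of $\mathbf Z$, with linear part

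$$\frac{\mathbf H+(\mu+\mu')\mathbf e_1\mathbf e_1^T}{\gamma(1+\mu')}.$$

The norm of this matrix is bounded below: use the entry $(2,2)$ for bounded $\mu$ and the entry $(1,1)$ for large $\mu$. Therefore $\mathrm E[\|\boldsymbol\xi'\|^{-3/4};\text{success}]\le C$, and the ratios $V_1'/V_1$ are uniformly integrable. It suffices to bound $\limsup PV_1/V_1$ along sequences of states with $V_1\to\infty$, and we may pass to subsequences.

A failure multiplies $V_1$ by at most $\gamma^{1/16}$, and by at most $\gamma^{-1/16}$ if $\|\boldsymbol\xi\|\le R_0/\gamma$. Let $a=\gamma^{-3/4}(1+1/M_2)$. We have $\gamma^{1/16}+\gamma^{-3/16}<2$, and $p\to1/2$ uniformly as $\|\boldsymbol\xi\|\to\infty$. So we can choose $M_2$, $R_0$ and $\vartheta_0<1$ such that

$$a^{1/4}\le\gamma^{-1/16}\le\vartheta_0,\qquad(1-p)\gamma^{1/16}+pa^{1/4}\le\vartheta_0\quad\text{for }\|\boldsymbol\xi\|\ge R_0/\gamma .$$

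If $S$ stays bounded, then $\boldsymbol\xi\to\mathbf 0$ and successes contribute a bounded amount to $PV_1$. The limit superior is at most $\vartheta_0$.

Suppose now that $S\to\infty$. A decrease requires

$$|G|\le k_2|Z_1|\qquad\text{and}\qquad|D|\le(n/k_1)\,\kappa\,(k_2+1)^2Z_1^2, \tag{15}$$

so its probability tends to zero. Consider an increase.

If $\kappa|G|$ stays bounded, then (1) gives $B'\to1$ and $S'/S\le a+o(1)$ in probability.

If $\kappa|G|\to\infty$, the ratio $r=\xi_1/(\kappa G)$ satisfies $r'=1+\gamma^{-1/4}r(1+o(1))+o(1)$. Thus $r\ge-1/2$ implies $r'\ge1/2-o(1)$. With probability tending to one, therefore, $M'\le M$, and (1) gives $S'/S\le a+o(1)$. The event $B'>1$ forces $r'=o(1)$, and hence $M'=M_2$ and $M=M_1$. In the limit, it contributes at most $CR_0^{1/2}(M_2/M_1)^{1/4}$ to $PV_1/V_1$, with $C$ independent of $M_1$.

For $M_1$ large enough, the limit superior is at most $(1+\vartheta_0)/2$ in every case. □

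### 5.3 Stability and Linear Behavior

We use the following state-dependent drift criterion.

**Theorem 1 (from Theorem 19.1.3 of [13]).** *Let $P$ be irreducible and aperiodic. Suppose that a finite function $W\ge1$ is bounded on a petite set $K$, and that*

$$P^{t(z)}W(z)\le\vartheta^{t(z)}\bigl(W(z)+C\mathbf 1_K(z)\bigr)$$

*for some $\vartheta<1$ and some measurable positive integer function $t(z)$. Then there are an invariant probability $\pi$ and constants $r>1$ and $C'$ such that $\|P^t(z,\cdot)-\pi\|_{\rm TV}\le C'W(z)r^{-t}$ for all $z$ and $t$.*

**Theorem 2.** *Let $n\ge2$ and $k_1,k_2>0$, and suppose that Condition (C) holds. Then, for every problem of Section 2, the chain of Section 3.1 is positive Harris recurrent and geometrically ergodic. The functions $\ln\|\mathbf Y\|$, $\ln|\Lambda|$ and $\ln\mu$ are integrable under its invariant probability $\pi$.*

PROOF. By Proposition 4, there are $v\ge1$ and $\vartheta_1<1$ such that $PV_1\le\vartheta_1V_1$ when $V_1>v$, and $P^tV_1\le2v$ for all $t$ when $V_1\le v$. Let $\hat\mu=\max(\mu,1/\mu)$. We claim that there is $c_1>0$ such that, for every large enough $t$,

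$$\mathrm E\ln(\hat\mu_t/\hat\mu)\le-c_1t\qquad\text{whenever }V_1\le v\text{ and }\hat\mu\text{ is large enough.} \tag{16}$$

*Large $\mu$.* The decision boundaries of the limit chain are null sets of samples. So the limit chain is weak Feller, and the one-step mean of $\ln\beta$, counted as zero at failures, is continuous. By Proposition 4, its expected occupation measures started in a fixed compact set are tight. Their limit points as $t\to\infty$ are invariant.

By (C), the mean of $\ln\beta$ is negative under every invariant probability. Compactness shows that, for large $t$, the expected sum of $\ln\beta$ over $t$ iterations is at most $-2c_1t$, uniformly over that compact set.

For fixed $t$, run the original chain and the limit chain with the same samples. As $(\boldsymbol\xi,G)$ converges and $\mu\to\infty$, their first $t$ decisions eventually agree, almost surely. When $V_1\le v$ and $\mu\ge1$, the pair $(\boldsymbol\xi,G)$ lies in a compact set. This gives (16).

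*Small $\mu$.* The function $D$ is quadratic in $Z_2$, with leading coefficient tending to $H_{22}/2>0$. By (15), the probability of a decrease tends to zero with $\mu$, uniformly in $(\boldsymbol\xi,G)$. At each time, $V_1\le4v$ with probability at least $1/2$, and on this set the success probability is bounded below. The expected number of successes is thus at least $c't$, which gives (16).

*The drift condition.* Choose $\delta>0$ with $\gamma^\delta\vartheta_1<1$, and then $t$ large with $\delta c_1t\ge1+\ln(2v)$. Put $W_0=V_1\hat\mu^\delta$.

If $V_1>v$, then $PW_0\le\gamma^\delta\vartheta_1W_0$. If $V_1\le v$ and $\hat\mu$ is large, consider the change of $\ln W_0$ over $t$ iterations. Its mean is at most $-1$, it is bounded below, and its exponential has bounded mean. Hence $P^tW_0^a\le(1-a/2)W_0^a$ for a small $a>0$.

The remaining states form a relatively compact set, which is petite by Proposition 3. Theorem 1 applies to $W=W_0^a$. Convergence in total variation from every state implies positive Harris recurrence.

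*Moments.* Proposition 4 and (S) give $\pi(V_1)<\infty$. In $t$ iterations $\hat\mu$ grows by a factor at most $\gamma^t$, so geometric ergodicity gives $\pi(\hat\mu>\hat\mu_0\gamma^t)\le Cr^{-t}$. Thus $\pi(\hat\mu^\varepsilon)<\infty$ for some $\varepsilon\in(0,1)$. Since $\|(\mathbf Y,\Lambda)\|\le C\hat\mu^2V_1^4$, the positive parts of $\ln\|\mathbf Y\|$ and $\ln|\Lambda|$ are integrable.

A success gives $G'=(G+Z_1)/\gamma$ and $\Lambda'=(\Lambda+\mu(G+Z_1))/\gamma$. As $p>0$ everywhere, the sets $\{G=0\}$ and $\{\Lambda=0\}$ are $\pi$-null. The same formulas give

$$P|G|^{-\varepsilon}\le\gamma^{-\varepsilon/4}|G|^{-\varepsilon}+C,\qquad P|\Lambda|^{-\varepsilon}\le\gamma^{-\varepsilon/4}|\Lambda|^{-\varepsilon}+C\mu^{-\varepsilon}.$$

By (S), both negative moments are finite. Since $\|\mathbf Y\|\ge|G|$, the negative parts of the logarithms are integrable too. □

We can now state the main result. The default values $k_1=3$ and $k_2=5$ are a special case.

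**Theorem 3.** *Let $k_1>0$, $k_2\ge5$ and $\chi=2^{1/n}$. There is $n_0$, depending only on $k_1$ and $k_2$, such that the following holds for every $n\ge n_0$, every problem of Section 2, and every initial state with $\nabla_{\mathbf x}h(\mathbf X_0,\lambda_0,\mu_0)\ne\mathbf 0$.*

*The chain $(\mathbf Y_t,\Lambda_t,\mu_t)$ is positive Harris recurrent and geometrically ergodic. Almost surely, $\frac1t\ln\mu_t\to0$ and*

$$\lim_{t\to\infty}\frac1t\ln\|\mathbf X_t-\mathbf x_{\rm opt}\|=\lim_{t\to\infty}\frac1t\ln|\lambda_t-\lambda_{\rm opt}|=\lim_{t\to\infty}\frac1t\ln\sigma_t=-\mathrm{CR}.$$

*Here*

$$\mathrm{CR}=\frac{5\ln2}{4n}\Bigl(\frac15-\pi(p)\Bigr),$$

*where $\pi(p)$ is the stationary success probability. The rate does not depend on $\mathbf X_0$, $\sigma_0$ or $\lambda_0$, and it depends on $\mu_0$ only through the set $\mu_0\gamma^{\mathbb Z/4}$.*

PROOF. Proposition 2 gives (C), so Theorem 2 applies. The rest is the argument of [3, Theorem 2].

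For a positive Harris chain, time averages of $\pi$-integrable functions converge almost surely to their $\pi$-means, from every initial state [13, Theorem 17.0.1]. The success indicators differ from $p(z_t)$ by bounded martingale differences, so the frequency of successes tends to $\pi(p)$. This gives the limit for $\sigma_t$.

After the first success, $\mathbf Y_t$ and $\Lambda_t$ are almost surely nonzero. The time averages of $\ln\|\mathbf Y_t\|$, $\ln|\Lambda_t|$ and $\ln\mu_t$ converge, so each of these sequences is $o(t)$. The other limits follow from $\mathbf X_t-\mathbf x_{\rm opt}=\sigma_t\mathbf Y_t$ and $\lambda_t-\lambda_{\rm opt}=\sigma_t\Lambda_t$. □

## 6. DISCUSSION

Theorem 3 verifies the stability and integrability hypotheses of [3, Theorem 2] for the default parameters, on quadratic problems with one linear constraint in large dimension. The proof also explains why conditioning plays no role. Step-size adaptation controls the normalized state whatever the penalty factor is, and a very small penalty factor is always pushed up. The only remaining way to lose stability is for $\mu$ to escape to infinity, and in that regime the Hessian of $f$ drops out of the dynamics.

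The result has two limitations.

First, we have not proved that $\mathrm{CR}>0$. This is equivalent to $\pi(p)<1/5$. The argument of [3] does not give the sign either, although the experiments there show convergence on the sphere and on a moderately ill-conditioned ellipsoid.

Second, $n_0$ comes from a limiting argument, so Theorem 3 certifies no particular dimension. For a given dimension such as $n=10$, Theorem 2 reduces stability on all these problems to Condition (C), which concerns a single three-dimensional chain.
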